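# Siamese Networks meet Multilevel Sketches: Width-free Generalization Bounds for Extreme Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme multi-label learning (XML) models such as SiameseXML rank millions of labels by the cosine similarity of learnt embeddings. The prec@k generalization bound of Dahiya et al. (2021) avoids the number of labels $L$ for the Siamese model, but pays with entrywise $\ell_1$ norms and powers of the embedding width $D$. It also depends on $L$ once per-label classifiers are added. This paper proves a bound with no explicit dependence on $D$ or $L$ for either model. Token embeddings and classifiers enter through Frobenius norms, the residual layer enters through a path norm, and the rate improves to $1/N$ when the training loss is small. For dense unit-norm token embeddings and an identity residual matrix, the sample complexity is smaller by a factor of $D$, up to logarithms, than that given by $(2,1)$-norms, products of Frobenius norms, or parameter counts. A minimax lower bound matches the result up to logarithmic factors. The main tool is a sparsification lemma showing that quadratic means of functions from a class are barely harder to describe than a single member of the class.

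## 1. Introduction

**Overview**: SiameseXML (Dahiya et al., 2021) embeds data points and label texts with a shared network. The network consists of token embeddings $\mathbf E\in\mathbb R^{D\times V}$ and a residual matrix $\mathbf R\in\mathbb R^{D\times D}$. A second stage corrects each label embedding by a refinement vector, and these vectors form a matrix $\mathbf H\in\mathbb R^{D\times L}$. Such models can have far more parameters than training points, so one wants guarantees that depend on norms and not on $D$ or $L$.

**The Known Bound**: Let $\|\cdot\|_{p,q}$ be the $q$-norm of the $p$-norms of the rows, and let $\|\cdot\|_\sigma$ be the spectral norm. For $s$-sparse texts and $N$ training points, Theorem 3 of Dahiya et al. (2021) bounds the prec@k risk of the Siamese model by its empirical $\gamma$-margin loss plus $P\ln N/(\gamma\sqrt N)+\sqrt{\ln(1/\delta)/N}$, where

$$P=\mathcal O\Big(\sqrt{D\ln D}\sqrt{\|\mathbf R\|_{\infty,1}\|\mathbf R\|_{1,1}}+\sqrt{s\ln (DV)}\,\|\mathbf R\|_\sigma\sqrt{\|\mathbf E\|_{\infty,1}\|\mathbf E\|_{1,1}}\Big).\tag{1}$$

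With refinement vectors, $P$ becomes $Q=P+\mathcal O\big(\ln(DL)\sqrt{\|\mathbf H\|_{1,\infty}\|\mathbf H\|_{1,1}}\big)$. Those authors observe that independence from $L$ has cost them up to $\sqrt D$ relative to $(2,1)$-norm bounds, and they ask for tighter results.

**Beyond Covering the Embedding**: Both (1) and the $(2,1)$-norm bounds approximate the whole $D$-dimensional embedding. A cosine score needs much less. It is determined by seven Euclidean norms: five normalizers and the two norms in the polarization identity. This paper estimates those norms directly and never reconstructs an embedding.

**Contributions**: The main result, Theorem 6, **a)** deletes the first term of (1) and recovers the lost $\sqrt D$; **b)** goes below the $(2,1)$-norm, by up to another $\sqrt D$; **c)** charges only $\|\mathbf H\|_F$ for the classifiers, with $L$ replaced by the largest number of positive labels of a training point; and **d)** gives fast rates at small training loss, allows dense data points, and accounts for normalization. The price is a higher power of $\ln N$. Theorem 7 shows that, apart from logarithms, no learning algorithm can improve the resulting dependence on the norm budget, margin, sparsity and sample size.

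## 2. Related Works

**Norm-based Bounds**: For feedforward networks, Bartlett et al. (2017) use spectral and $(2,1)$-norms, and Golowich et al. (2018) use products of Frobenius norms. Path norms appear in Neyshabur et al. (2015) and Barron & Klusowski (2019). A recent preprint (arXiv:2612.08890) gives a width-free sample complexity that, for fixed spectral norms, scales as $\sum_j(b_jb_{j+1})^2$ in the Frobenius norms $b_j$ of the layers. These works do not treat a normalized inner product of two towers maximized over a label set. Trauger & Tewari (2024) build covers of linear layers whose size does not depend on the number of inputs.

**Siamese and Contrastive Models**: Lei et al. (2023) obtain a logarithmic dependence on the number of negatives, with a product of Frobenius norms and a factor $\sqrt D$. The closest work after Dahiya et al. (2021) is Hieu et al. (2024). It gives $(2,1)$-norm bounds that are logarithmic in the number of negatives, and a parameter-counting bound that is free of it. Kozdoba & Mannor (2021) give dimension-free bounds for nonlinear metric learning in terms of mixed norms. When $n$ items are embedded freely, Arvanitakis et al. (2026) show that triplets with margin $\alpha$ have VC dimension $\mathcal O(n/\alpha^2)$ at every width. Theorem 6 attains this scaling, up to logarithms, for nonlinear encoders of multi-token texts.

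**Multi-label Bounds**: Wu et al. (2021) and Zhang & Zhang (2025) prove bounds, including fast rates, whose explicit dependence on $L$ is logarithmic.

**Randomized Descriptions**: The sketches below are a relative-entropy version of the approximate description length of Daniely & Granot (2019). Telescoping over precisions is the multilevel Monte Carlo method (Giles, 2008). Daniely & Granot (2024) apply such telescoping to sums of Lipschitz neurons, and Lemma 2(c) is essentially their argument. That the error in a square scales with the quantity being squared is exploited by Rudelson & Vershynin (2008) and, for fast rates, by Srebro et al. (2010). The proofs also use Gaussian posteriors (Langford & Shawe-Taylor, 2002), PAC-Bayesian chaining (Audibert & Bousquet, 2007) and loss augmentation (Wei & Ma, 2019; Ledent et al., 2021). The new steps are Lemma 2(d) and its use in Lemmas 3 and 4.

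## 3. The Sketching Framework

This section develops a calculus for describing functions by short random messages. It does not depend on the architecture. All proofs are in the supplementary material that follows the references.

**Notation**: $C$ denotes an absolute constant that may change between occurrences, $a\lesssim b$ means $a\le Cb$, and $u_+=\max\{u,0\}$. Throughout, $N\ge3$.

**Sketches**: Let $(F_\iota)$ be a family of real functions on a set $\mathcal U$. A *sketch* of the family has three parts:

- a prior $\Pi$ on a space of messages $\omega$;
- a measurable decoder $\tilde F(\omega,u)$;
- a message law $\mathbb Q_\iota$ for each index $\iota$.

The prior and the decoder do not depend on $\iota$. The *cost* is $\sup_\iota \mathrm{KL}(\mathbb Q_\iota\|\Pi)$. The *error* is $|\tilde F(\omega,u)-F_\iota(u)|$ with $\omega\sim\mathbb Q_\iota$. Every statement about the error is meant for each fixed $\iota$ and $u$. Four standard facts are used.

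1. Costs of independent messages add. An error guarantee stays valid at a point $u$ computed from other, independent messages.
2. An entry of a fixed list of length $n$ can be sent at cost $\ln n$, even if it depends on the rest of the message. This is the chain rule for KL.
3. By convexity of KL, mixing message laws does not increase the cost.
4. If the error is at most $\varepsilon$ with probability at least $3/4$, then the median of $\lceil8\ln(1/\rho)\rceil$ independent copies has error at most $\varepsilon$ with probability at least $1-\rho$. This is Hoeffding's inequality.

**Lemma 1** (Multilevel sparsification). *Let $Y_1,\dots,Y_K$ be sketches of $(F_\iota)$, with $Y_i$ of cost at most $\kappa4^i$, and let $Y_0=0$. The finite convex combinations $F=\sum_\iota\mu_\iota F_\iota$ have a sketch $\tilde F$ of cost at most $2\kappa K^24^K$ with the following property. For any weights $\mu$, point $u$ and number $W$, if*

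$$\sum_\iota\mu_\iota\,\mathbb E_\iota\big(Y_i(u)-F_\iota(u)\big)^2\le4^{-i}W^2\qquad(0\le i\le K),$$

*then $\mathbb E(\tilde F(u)-F(u))^2\le10\cdot4^{-K}W^2$.*

**Order of a Class**: A class of $[-1,1]$-valued functions has *order $p$* if, for some constant $c$ and every $\varepsilon\in(0,1]$, it has a sketch with root mean square (RMS) error at most $\varepsilon$ and cost at most $c\,\varepsilon^{-2}\ln^p(e/\varepsilon)$. A *gate* is a map $\varphi:[-1,1]^2\to[-1,1]$ that is 1-Lipschitz in each argument.

**Lemma 2** (Closure).

*(a) A single function has order 0. So does $\{u\mapsto\mathbf w^\top\boldsymbol\xi(u):\|\mathbf w\|_2\le1\}$, for any fixed map $\boldsymbol\xi$ into a Euclidean unit ball. In both cases one can take $c=1$.*

*(b) If $\mathcal F,\mathcal F'$ have order $p$, so does $\{\varphi(g,g'):g\in\mathcal F,\ g'\in\mathcal F',\ \varphi\text{ any gate}\}$.*

*(c) If $\mathcal F$ has order $p$, its convex hull has order $p+2$.*

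*(d) If $\mathcal F$ has order $p$, the quadratic means $\big(\sum_j\mu_jg_j^2\big)^{1/2}$, over all finite probability vectors $\mu$ and all $g_j\in\mathcal F$, form a class of order $p+3$.*

*In (b)–(d) the new constant $c$ depends only on $p$ and the old constants.*

Part (d) is what removes the width. Suppose $0\in\mathcal F$, coordinate $j$ of a vector-valued map $\mathbf v$ lies in $b_j\mathcal F$, and $\|\mathbf b\|_2\le B$. Then $\|\mathbf v\|_2/B$ is a quadratic mean over $\mathcal F$. Estimating $\|\mathbf v\|_2$ is therefore governed by $\|\mathbf b\|_2$, whereas covering $\mathbf v$ coordinate by coordinate is governed by $\|\mathbf b\|_1$.

## 4. Sketching the Architecture

**Architecture Details**: Data points $\mathbf x$ and the fixed label texts $\mathbf z_1,\dots,\mathbf z_L$ lie in the Euclidean unit ball of $\mathbb R^V$. The activations $\phi_1,\phi_2,\phi_3$ act coordinatewise, are 2-Lipschitz and vanish at 0. This includes GeLU, ReLU and the identity. Let $\mathfrak N_\tau(\mathbf v)=\mathbf v/\max\{\tau,\|\mathbf v\|_2\}$ be normalization with *floor* $\tau$, which is $1/\tau$-Lipschitz. For floors $\tau_1>0$ and $\tau_2,\tau_3\in(0,1]$ and parameters $\boldsymbol\theta=\{\mathbf E,\mathbf R\}$, $\mathbf H=[\boldsymbol\eta_1,\dots,\boldsymbol\eta_L]$, set

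$$f(\mathbf x)=\mathfrak N_{\tau_1}(\phi_1(\mathbf{Ex})),\qquad \mathcal E(\mathbf x)=\mathfrak N_{\tau_2}\big(f(\mathbf x)+\phi_3(\mathbf R\,\phi_2(f(\mathbf x)))\big),\qquad \mathbf w_l=\mathfrak N_{\tau_3}(\mathcal E(\mathbf z_l)+\boldsymbol\eta_l).$$

The full model scores label $l$ by $\mathcal E(\mathbf x)^\top\mathbf w_l$. The Siamese model scores it by $\mathcal E(\mathbf x)^\top\mathcal E(\mathbf z_l)$, which is the case $\mathbf H=\mathbf 0$, $\tau_3=1$. Exact normalization is covered by Part III of Theorem 6.

**Complexity Measures**: Let $a_j=\|\mathbf E_{j,:}\|_2$, and let $|\mathbf R|$ be the entrywise absolute value of $\mathbf R$. Define

$$P_\star=\frac{(1+\|\mathbf R\|_\sigma)\|\mathbf E\|_F+\big\||\mathbf R|\,\mathbf a\big\|_2}{\tau_1\tau_2},\qquad Q_\star=\frac{P_\star+\|\mathbf H\|_F}{\tau_3}.$$

Let $M$ be the least number of balls of radius $N^{-1/2}$, centred in the unit ball, that cover the label texts. Put $\Lambda=\ln(NM)$. Always $M\le L$. For $s$-sparse label texts, a volumetric net on each support gives

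$$\Lambda\le\ln N+\min\big\{\ln L,\ s\ln(3V\sqrt N)\big\}.\tag{2}$$

For $B>0$ and an integer $B_1\ge1$, let $\mathcal M(B,B_1)$ be the set of models with $Q_\star\le B$ and $\max\{1,\lceil2\|\mathbf E\|_F/\tau_1\rceil\}=B_1$.

**Lemma 3** (One score). *Fix $n$. For models in $\mathcal M(B,B_1)$ and matrices $\mathbf G\in\mathbb R^{D\times n}$ with $\|\mathbf G\|_F\le\|\mathbf H\|_F$, consider the functions*

$$S(\mathbf x,\mathbf z,\boldsymbol\xi)=\mathcal E(\mathbf x)^\top\mathfrak N_{\tau_3}(\mathcal E(\mathbf z)+\mathbf G\boldsymbol\xi),\qquad\|\mathbf x\|_2,\|\mathbf z\|_2,\|\boldsymbol\xi\|_2\le1.$$

*For every $\varepsilon\in(0,1]$ they have a sketch of cost at most $C\varepsilon^{-2}\ln^5(e/\varepsilon)$ whose error is at most $144B\varepsilon$ with probability at least $3/4$.*

**Losses**: For $\mathbf y\in\{-1,+1\}^L$, let $P_{\mathbf y}$ be its set of positive labels. The prec@k loss $\wp_k$ is the fraction of the $k$ top-scoring labels that are negative. Let $s^+_{(t)}$ be the $t$-th largest score of a positive label. Let $s^-$ be the largest score of a negative label, or $-\infty$ if there is none. With the ramp $r_\gamma(v)=\min\{1,v_+/\gamma\}$, put

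$$d_t=1-r_\gamma\big(s^+_{(t)}-s^-\big)\ \text{ for } t\le|P_{\mathbf y}|,\qquad d_t=1\ \text{ otherwise}.$$

The surrogate loss of Dahiya et al. (2021) is $\ell=\frac1k\sum_{t\le k}d_t$. The analysis uses the intermediate function $g=\big(\frac1k\sum_{t\le k}d_t^2\big)^{1/2}$. If $d_t<1$, then the top $t$ ranks are all positive. Hence

$$\wp_k\le g^2\le\ell.\tag{3}$$

Moreover, $g$ is $2/\gamma$-Lipschitz in the scores for the sup norm. It depends only on the multiset of positive scores and the multiset of negative scores.

**Lemma 4** (All labels at once). *Let $m\ge1$ be an integer and $\varepsilon\in[N^{-1/2},1]$. On examples $(\mathbf x,\mathbf y)$ with $|P_{\mathbf y}|\le m$, the functions $g$ of models in $\mathcal M(B,B_1)$ have a sketch of cost at most $C(\Lambda+\ln m)\varepsilon^{-2}\ln^5N$. Its error is at most $306B\varepsilon/\gamma$ except with probability $N^{-2}$. For models with $\mathbf H=\mathbf 0$, both the restriction on $\mathbf y$ and the term $\ln m$ can be dropped.*

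The message never names a label, which would cost $\ln L$. A label with a large refinement vector is represented by its approximate text and a short hash. The hash is just long enough to decide whether that label is among the $m$ positives.

## 5. Generalization Bounds

**Definitions**: The training examples are $N$ independent draws from a distribution $\mathcal D$. Write $\mathsf D$ and $\mathsf D_N$ for population and sample means. The prec@k risk of a model is $\mathsf D\wp_k$, and its empirical surrogate risk is $\hat\ell_N=\mathsf D_N\ell$. The next lemma turns sketches into risk bounds.

**Lemma 5** (Chaining). *Let $\mathcal G$ be a family of $[0,1]$-valued functions and let $\kappa\ge1$. Suppose that for each integer $i\ge1$ with $\kappa4^i\le N$, it has a sketch of cost at most $\kappa4^i$ whose error is at most $2^{-i}$ except with probability $N^{-2}$. Then with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

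$$\mathsf Dg^2\le\mathsf D_Ng^2+C\Big(\sqrt{\Delta\,\mathsf D_Ng^2}+\Delta\Big),\qquad\Delta=\frac{\kappa\ln^2N+\ln(1/\delta)}N.$$

**Theorem 6.** *Fix $k\le L$, $\gamma\in(0,2]$, $\delta\in(0,1)$ and the floors. With probability at least $1-\delta$, the inequality*

$$\mathsf D\wp_k\le\hat\ell_N+C\Big(\sqrt{\hat\ell_N\,\Delta}+\Delta\Big)\tag{4}$$

*holds simultaneously in all of the following cases.*

*(Part I) For every Siamese model $\boldsymbol\theta$, with*

$$\Delta=\frac{(1+P_\star^2/\gamma^2)\,\Lambda\ln^7N+\ln(1/\delta)}N.$$

*(Part II) For every full model $\{\boldsymbol\theta,\mathbf H\}$, with $m=\max\{1,\max_{i\le N}|P_{\mathbf y_i}|\}$ and*

$$\Delta=\frac{(1+Q_\star^2/\gamma^2)(\Lambda+\ln m)\ln^7N+\ln(1/\delta)}N.$$

*(Part III) For both kinds of model with exact normalization $\mathbf v\mapsto\mathbf v/\|\mathbf v\|_2$ and the same $\Delta$, provided the vectors entering the $i$-th normalization have norm at least $2\tau_i$ on all training points and all labels. Nothing is required of test points.*

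**Comparison with (1)**: Two conventions are needed. First, a bound for normalized embeddings must involve a floor: under exact normalization, a ReLU model does not change when $\mathbf E$ is scaled towards zero. Since (1) displays no floor, the comparison is made at $\tau_i=1$. Second, $\|\mathbf R\|_\sigma$ in (1) is read as $1+\|\mathbf R\|_\sigma$, to account for the skip connection.

The triangle inequality over the columns of $|\mathbf R|$, and the definition of the spectral norm, give

$$\big\||\mathbf R|\mathbf a\big\|_2\le\min\Big\{\|\mathbf R\|_\sigma\|\mathbf E\|_{2,1},\ \big\||\mathbf R|\big\|_\sigma\|\mathbf E\|_F\Big\}\le\|\mathbf R\|_F\|\mathbf E\|_F.$$

The Hölder and Cauchy–Schwarz inequalities give

$$\|\mathbf E\|_F\le\|\mathbf E\|_{2,1}\le\sqrt{\|\mathbf E\|_{\infty,1}\|\mathbf E\|_{1,1}},\qquad\|\mathbf H\|_F\le\sqrt{\|\mathbf H\|_{1,\infty}\|\mathbf H\|_{1,1}}.$$

So $P_\star\le(1+2\|\mathbf R\|_\sigma)\|\mathbf E\|_{2,1}$ and $P_\star\le(1+2\|\mathbf R\|_F)\|\mathbf E\|_F$ for every model. In particular, independence from $L$ does not require an extra $\sqrt D$. Together with (2), these inequalities show that the norm-dependent terms of Theorem 6 never exceed those of $P$ and $Q$ by more than logarithmic factors in $N$ and $m$.

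**Size of the Gain**: Take $\mathbf R=\mathbf I$, and let all entries of $\mathbf E$ and $\mathbf H$ be $\pm D^{-1/2}$, so that their columns are unit vectors. Table 1 evaluates the squared complexity terms, to which the required sample sizes are proportional. The middle rows come from results for other losses or for unnormalized networks, so only the complexity terms are being compared.

Table 1: Squared complexity terms with all logarithms suppressed. If $\ln L$ is disallowed, the last row becomes $sV$ and $sL$.

| Complexity term | Siamese model | Added by $\mathbf H$ |
|---|---|---|
| Dahiya et al. (2021) | $D^3+sDV$ | $L^2$ |
| Width times Frobenius product (Lei et al., 2023) | $D^2V$ | – |
| Parameter count | $D^2+DV$ | $DL$ |
| $(2,1)$-norm of $\mathbf E$ (Hieu et al., 2024) | $DV$ | – |
| Adjacent Frobenius norms (arXiv:2612.08890) | $DV$ | – |
| Theorem 6 | $V$ | $L$ |

**Limitations**: The square-root term of (4) carries $\ln^{3.5}N$, besides the logarithms in $\Lambda$, where the earlier bound has $\ln N$. Norms are measured from the origin, while Bartlett et al. (2017) and Hieu et al. (2024) also allow reference matrices. For a dense $\mathbf R$ with much sign cancellation, $P_\star$ can be as large as the $(2,1)$-norm expression above.

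## 6. Lower Bounds

Suppose some model with $P_\star\le B$ (or $Q_\star\le B$) has surrogate risk $\mathsf D\ell=\ell^*\le\nu$. Apply Theorem 6 with $\delta=1/N$ to a minimizer of $\hat\ell_N$ over such models. By Jensen's inequality, its expected prec@k risk is at most $\ell^*+C(\sqrt{\nu\Delta}+\Delta)$, with $\Delta$ evaluated at $B$. The next theorem matches this guarantee.

**Theorem 7.** *Take ReLU activations, unit floors and $k=1$. Let $\gamma\le1/32$, let $B^2\ge C\ln(1/\gamma)$ for a large absolute constant $C$, and put $T=\lfloor B^2/(256\gamma^2)\rfloor$. Let $q\ge1$ be an integer, $N\ge Tq$ and $\nu\in[Tq/N,1]$. There are $L=T2^q$ label texts with the following property. For every learning algorithm there are a distribution and a model with surrogate risk $\ell^*\le\nu$, such that the algorithm's expected prec@1 risk is at least*

$$\ell^*+\frac1{11}\sqrt{\frac{\nu\,Tq}N}.$$

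*This can be arranged in either of two ways.*

*(Part I) The model is Siamese with $P_\star\le B$. For any integers $s\ge1$ and $A\ge16$ with $A^{s/4}\ge2^q$, all texts can be taken $(s+\lceil\log_2T\rceil)$-sparse, with $V\lesssim TsA$.*

*(Part II) The encoder $\boldsymbol\theta$ is fixed and known, and $Q_\star\le B$. There are only $T$ distinct label texts, and each example has at most $2^q$ positive labels.*

Thus $\Delta$ must be of order at least $qB^2/(\gamma^2N)$. In Part I, $q$ has the order of $\ln L$ once $q\ge\log_2T$. It can also be given the order of $s\ln V$ once $s\ge\log_2T$ and $A\ge Ts$. So both branches of the minimum in (2) are attained. Part II shows that $\|\mathbf H\|_F^2\ln m$ is needed even for a frozen encoder. The constructions use $\mathbf R=\mathbf 0$. They prove optimality in terms of $P_\star$ and $Q_\star$, and make no separate claim about the term $\||\mathbf R|\mathbf a\|_2$.

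# Supplementary Material

## A. Proof of Lemma 1

For each $i\in[K]$, repeat the following $n_i=K4^{K-i}$ times, all repetitions being independent. Draw $\iota\sim\mu$, and send independent messages for $Y_i$ and $Y_{i-1}$ under the index $\iota$. The index itself is not sent. By Facts 1 and 3, one repetition costs at most $2\kappa4^i$, so the total cost is at most $2\kappa K^24^K$.

The decoder averages $Y_i(u)-Y_{i-1}(u)$ within each level and adds the $K$ averages. The mean telescopes to $\sum_\iota\mu_\iota\mathbb E_\iota Y_K(u)$, so the squared bias is at most $4^{-K}W^2$. One difference at level $i$ has $L_2$ norm at most $(2^{-i}+2^{1-i})|W|$. The variance is therefore at most $\sum_i9\cdot4^{-i}W^2/n_i=9\cdot4^{-K}W^2$. ∎

## B. Proof of Lemma 2

Outputs are clipped to $[-1,1]$, which cannot increase the error. Implied constants in this proof may depend on $p$ and the given constants.

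**(a)** A single function needs no message. For the linear class, take the prior $\mathcal N(\mathbf 0,\varepsilon^2\mathbf I)$, the message law $\mathcal N(\mathbf w,\varepsilon^2\mathbf I)$ and the decoder $\omega^\top\boldsymbol\xi(u)$. The cost is at most $1/(2\varepsilon^2)$ and the RMS error is at most $\varepsilon$.

**(b)** Gates have a sup-norm $\varepsilon$-net of log-size $\mathcal O(\varepsilon^{-2})$ (Kolmogorov & Tikhomirov, 1959). To see this, round the values on a grid of mesh at most $\varepsilon/5$ down to multiples of $\varepsilon/5$. Along a path through the grid, each rounded value leaves at most three choices for the next. Gates with the same rounded values differ by at most $\varepsilon$.

Send the nearest net element, together with sketches of $g$ and $g'$ of RMS error $\varepsilon$. The resulting RMS error is at most $3\varepsilon$. Rescaling $\varepsilon$ proves the claim.

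**(c)** Let $K=\lceil\log_2(13/\varepsilon)\rceil$, and let $Y_i$ sketch $\mathcal F$ with RMS error $2^{-i}$. Lemma 1 applies with $W=1$ and $\kappa\lesssim K^p$. It gives cost $\lesssim K^{p+2}\varepsilon^{-2}$ and mean square error at most $\varepsilon^2$.

**(d)** Start with a shrinkage estimate. Suppose $g\in[-1,1]$, and a random $\tilde g\in[-1,1]$ satisfies $|\tilde g-g|\le2^{-i}$ except with probability $\rho$. Put $Y_i=(|\tilde g|-2^{-i})_+^2$. On the good event, $|g|-2^{1-i}\le\sqrt{Y_i}\le|g|$, so $0\le g^2-Y_i\le4\cdot2^{-i}|g|$. Hence

$$\mathbb E(Y_i-g^2)^2\le16\cdot4^{-i}g^2+\rho.\tag{5}$$

This also holds for $i=0$ with $Y_0=0$.

Keep the same $K$ and let $\rho=4^{-K}\varepsilon^2$. By Chebyshev's inequality and Fact 4, for $1\le i\le K$ the class $\mathcal F$ has such a sketch $\tilde g$ of cost $\lesssim K^{p+1}4^i$. Write $r=(\sum_j\mu_jg_j(u)^2)^{1/2}$. Averaging (5) over $j\sim\mu$ verifies the hypothesis of Lemma 1 for the functions $g^2$, with $W^2=16r^2+\varepsilon^2$. So at cost $\lesssim K^{p+3}\varepsilon^{-2}$ there is an estimate $Z$ with

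$$\mathbb E(Z-r^2)^2\le10\cdot4^{-K}(16r^2+\varepsilon^2)\le2\varepsilon^2\max\{r,\varepsilon\}^2.$$

Output $\tilde r=\sqrt{Z_+}$. If $r\ge\varepsilon$, use $|\tilde r-r|\le|Z-r^2|/r$. If $r<\varepsilon$, use $(\tilde r-r)^2\le|Z-r^2|$ and Jensen's inequality. In both cases $\mathbb E(\tilde r-r)^2\le2\varepsilon^2$. Rescaling $\varepsilon$ finishes the proof. ∎

## C. Proof of Lemma 3

**Freeing the normalizers.** Treat scalars $t_1,t_2,t_1',t_2',t_3'\in[0,1]$ as additional inputs, and define

$$\mathbf h(\mathbf x)=\frac{\phi_1(\mathbf{Ex})}{\tau_1},\qquad\mathbf v(\mathbf x,t_1)=\frac{t_1\mathbf h(\mathbf x)+\phi_3(\mathbf R\,\phi_2(t_1\mathbf h(\mathbf x)))}{\tau_2},$$

$$\mathbf o=\frac{t_2'\mathbf v(\mathbf z,t_1')+\mathbf G\boldsymbol\xi}{\tau_3},\qquad\mathbf q_\pm=t_2\mathbf v(\mathbf x,t_1)\pm t_3'\mathbf o.$$

Say that a scalar function has *size $b$ and order $p$* if it is $b$ times a member of a class of order $p$. The class must not depend on the model or the coordinate. The function vanishes if $b=0$.

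Lemma 2(b) gives three rules, each of which preserves the order.

- Sizes add under sums and differences, by the gate $(bg\pm b'g')/(b+b')$.
- Multiplication by one of the scalars $t$ preserves size, by the gate $gg'$.
- An activation $\phi$ doubles size, by the gate $\phi(bg)/(2b)$.

Lemma 2(b) ranges over all gates, so the decoder need not know $b$ or $b'$. The classes it produces contain 0 and are closed under negation.

By Lemma 2(a), $h_j$ has size $2a_j/\tau_1$ and order 0. By Lemma 2(c), coordinate $j$ of $\mathbf R\phi_2(t_1\mathbf h)$ has size $4(|\mathbf R|\mathbf a)_j/\tau_1$ and order 2. Hence $v_j$, $o_j$ and $q_{\pm,j}$ have order 2 and respective sizes

$$b_j=\frac{2a_j+8(|\mathbf R|\mathbf a)_j}{\tau_1\tau_2},\qquad b_j'=\frac{b_j+\|\mathbf G_{j,:}\|_2}{\tau_3},\qquad b_j+b'_j.$$

Here $\|\mathbf b\|_2\le8P_\star\le8\tau_3B$ and $\|\mathbf b'\|_2\le8B$. By Lemma 2(d), the functions

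$$\frac{\|\mathbf h\|_2}{B_1},\qquad\frac{\|\mathbf v\|_2}{8\tau_3B},\qquad\frac{\|\mathbf o\|_2}{8B},\qquad\frac{\|\mathbf q_\pm\|_2}{16B}\tag{6}$$

belong to classes of order 5. Only a bounded number of closure operations was used, so the constants are absolute.

**The sketch.** Send seven independent sketches of the functions in (6), each with RMS error $\varepsilon/6$ and output clipped to $[0,1]$. The decoder estimates, in order, the norms of

$$\mathbf h(\mathbf x),\quad\mathbf v(\mathbf x,t_1),\quad\mathbf h(\mathbf z),\quad\mathbf v(\mathbf z,t_1'),\quad\mathbf o,\quad\mathbf q_+,\quad\mathbf q_-.$$

The first five estimates $\tilde n$ determine $t_1,t_2,t_1',t_2',t_3'$ in turn, by the rule $t=1/\max\{1,\tilde n\}$. By Fact 1 and Chebyshev's inequality, all seven sketches have error at most $\varepsilon$ with probability at least $1-7/36>3/4$. Work on this event.

**Error propagation.** For any vector $\mathbf u$ and $t=1/\max\{1,\tilde n\}$,

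$$\|t\mathbf u-\mathfrak N_1(\mathbf u)\|_2=\frac{\|\mathbf u\|_2\,\big|\max\{1,\|\mathbf u\|_2\}-\max\{1,\tilde n\}\big|}{\max\{1,\|\mathbf u\|_2\}\max\{1,\tilde n\}}\le\big|\tilde n-\|\mathbf u\|_2\big|.\tag{7}$$

Note that $\mathfrak N_\tau(\mathbf u)=\mathfrak N_1(\mathbf u/\tau)$. If $B_1=1$, then $\|\mathbf h\|_2$ and its estimate are both at most 1, so $t_1\mathbf h=f(\mathbf x)$ exactly. Otherwise $B_1\le4\|\mathbf E\|_F/\tau_1$. In both cases

$$\|t_1\mathbf h-f(\mathbf x)\|_2\le4\varepsilon\|\mathbf E\|_F/\tau_1.$$

The residual map, divided by $\tau_2$, is $(1+4\|\mathbf R\|_\sigma)/\tau_2$-Lipschitz. So $\mathbf v(\mathbf x,t_1)$ is within $16P_\star\varepsilon$ of its value at the true normalizer. By (7) and the nonexpansiveness of $\mathfrak N_1$,

$$\|t_2\mathbf v(\mathbf x,t_1)-\mathcal E(\mathbf x)\|_2\le16P_\star\varepsilon+8\tau_3B\varepsilon\le24\tau_3B\varepsilon.$$

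The same holds for $\mathbf z$. With $\mathbf w=\mathfrak N_{\tau_3}(\mathcal E(\mathbf z)+\mathbf G\boldsymbol\xi)$, another use of (7) gives $\|t_3'\mathbf o-\mathbf w\|_2\le(24+8)B\varepsilon$.

The last two estimates are therefore within $(24+32+16)B\varepsilon=72B\varepsilon$ of $\|\mathcal E(\mathbf x)\pm\mathbf w\|_2\in[0,2]$. Clip them to $[0,2]$, call them $\tilde n_\pm$, and output $(\tilde n_+^2-\tilde n_-^2)/4$. By polarization, the error is at most $144B\varepsilon$. ∎

## D. Proof of Lemma 4

**Reducing labels to types.** Fix a partition of the labels into $M$ cells, each with a centre $\bar{\mathbf z}$ within $N^{-1/2}\le\varepsilon$ of all its texts. The decoder knows this partition. The map $\mathcal E$ is $8P_\star$-Lipschitz, so replacing each text by its centre changes each score by at most $8B\varepsilon$.

Call a label $l$ *heavy* if $\|\boldsymbol\eta_l\|_2>\tau_3B\varepsilon$, and *light* otherwise. Since $\|\mathbf H\|_F\le\tau_3B$, there are at most $n=\lfloor\varepsilon^{-2}\rfloor\le N$ heavy labels. Setting the light refinement vectors to zero changes each score by at most $B\varepsilon$.

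Place the heavy labels in distinct slots among $1,\dots,n$. Let $\mathbf G$ have their refinement vectors as columns, with zero columns for empty slots. The *type* of a label is $(\bar{\mathbf z},\boldsymbol\xi)$. Here $\bar{\mathbf z}$ is its centre, and $\boldsymbol\xi$ is the basis vector of its slot, or $\mathbf 0$ if it is light. Its true score is within $9B\varepsilon$ of $S(\mathbf x,\bar{\mathbf z},\boldsymbol\xi)$.

**Scoring the types.** There are at most $M(N+1)$ possible types. Send $\mathcal O(\Lambda)$ independent copies of the sketch in Lemma 3 and take medians. By Fact 4 and a union bound, for a fixed $\mathbf x$ all types are scored to within $144B\varepsilon$, except with probability $1/(2N^2)$. This costs $\lesssim\Lambda\varepsilon^{-2}\ln^5N$.

If $\mathbf H=\mathbf 0$, the decoder knows the type of every label. It then obtains $g$ to within $(2/\gamma)\cdot153B\varepsilon$, which proves the lemma in that case.

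**Separating positive and negative types.** In general, let the message also contain a uniformly random function $[L]\to[2mN^3]$, called the hash. It has the same law under the prior and under every model, so it costs nothing. For each slot, send the cell and hash value of its label, or the symbol "empty". By Fact 2 this costs

$$n\ln(1+2mN^3M)\lesssim(\Lambda+\ln m)\varepsilon^{-2}.$$

Fix $\mathbf y$ with $|P_{\mathbf y}|\le m$. Except with probability $nm/(2mN^3)\le1/(2N^2)$, no positive label shares its hash value with a heavy label other than itself. On that event, hashing the positive labels tells the decoder the type of each of them. It also reveals which occupied slots hold negative labels.

In each cell, the number of light negative labels equals the cell size, minus the number of heavy labels in the cell, minus the number of light positive labels in it. The decoder knows all three numbers. It therefore knows the multisets of positive and of negative types. Evaluating $g$ on their estimated scores gives error at most $306B\varepsilon/\gamma$. ∎

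## E. Proof of Lemma 5

The claim is trivial if $4\kappa>N$. Otherwise let $K$ be the largest integer with $\kappa4^K\le N$. Then $K\le\ln N$ and $4^{-K}<4\kappa/N$.

Clip the given sketches to $[0,1]$ and form $Y_1,\dots,Y_K$ as in (5), with $Y_0=0$. Below, $\mathbb E$ averages over independent messages for $g$. Since $N^{-2}\le4^{-i}/N$, inequality (5) gives, at every point,

$$\mathbb E(Y_i-g^2)^2\le16\cdot4^{-i}(g^2+1/N).\tag{8}$$

Put $S_g=(\mathsf D+\mathsf D_N)(g^2+1/N)\in[2/N,4]$ and $Z_i=Y_i-Y_{i-1}$. The message determining $Z_i$ costs at most $2\kappa4^i$. By (8), $\mathbb E(\mathsf D+\mathsf D_N)Z_i^2\le144\cdot4^{-i}S_g$.

**One level.** For all real $u$, $e^{u-u^2/2}\le1+u+u^2/2$. For $u\ge0$ this follows from $\ln(1+u)\ge u-u^2/2$, and for $u\le0$ from $e^u\le1+u+u^2/2$. Taking $u=-\lambda Z$ shows that, for a fixed bounded function $Z$ and $\lambda>0$, the variable

$$\exp\Big(N\lambda(\mathsf D-\mathsf D_N)Z-\tfrac12N\lambda^2(\mathsf D+\mathsf D_N)Z^2\Big)$$

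has expectation at most 1 over the sample. Average it over the prior and apply Markov's inequality. Then use the change of measure $\mathbb E_{\mathbb Q}X\le\mathrm{KL}(\mathbb Q\|\Pi)+\ln\mathbb E_\Pi e^X$. With probability at least $1-\delta'$, every $g$ satisfies

$$\mathbb E(\mathsf D-\mathsf D_N)Z_i\le72\lambda4^{-i}S_g+\frac{c_i}{\lambda N},\qquad c_i=2\kappa4^i+\ln\frac1{\delta'}.$$

Use this with $\lambda=2^i\sqrt{c_i/(\sigma N)}$, for all $i\le K$ and all powers of two $\sigma\in[1/N,4]$. A union bound permits $\delta'=\delta/(C\ln^2N)$. For a given $g$, choose $\sigma\in[S_g,2S_g]$ from this grid. Then

$$\mathbb E(\mathsf D-\mathsf D_N)Z_i\lesssim\sqrt{S_g/N}\,\Big(\sqrt\kappa+2^{-i}\sqrt{\ln(1/\delta')}\Big).$$

**Summing the levels.** By (8) and Jensen's inequality, the remainder satisfies

$$\mathbb E(\mathsf D+\mathsf D_N)|g^2-Y_K|\lesssim2^{-K}\sqrt{S_g}\lesssim\sqrt{\kappa S_g/N}.$$

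Since $g^2=(g^2-Y_K)+\sum_iZ_i$, the gap $X=(\mathsf D-\mathsf D_N)g^2$ satisfies $X\le C\sqrt{S_g\Delta}$. Also $S_g=X+2\mathsf D_Ng^2+2/N$ and $1/N\le\Delta$. If $X>0$, the inequality $C\sqrt{X\Delta}\le X/2+C^2\Delta/2$ now yields the claim. If $X\le0$, there is nothing to prove. ∎

## F. Proof of Theorem 6

**Part II.** Fix positive integers $J,B_1,m$ and put $B=J\gamma$. For models in $\mathcal M(B,B_1)$, redefine $g=1$ on examples with $|P_{\mathbf y}|>m$. The decoder can output this value exactly, and $\wp_k\le g^2$ still holds.

Let $\kappa=CJ^2(\Lambda+\ln m)\ln^5N$ with $C$ large. Whenever $\kappa4^i\le N$, the value $\varepsilon=2^{-i}/(306J)$ is at least $N^{-1/2}$. Lemma 4 then supplies the sketch that Lemma 5 requires.

Apply Lemma 5 with failure probability $\delta/(20J^2B_1^2m^2)$. Summed over all triples, these probabilities total less than $\delta/4$.

Given a model, take $J=\max\{1,\lceil Q_\star/\gamma\rceil\}$, its own value of $B_1$, and the observed $m$. Then $B_1\le1+2Q_\star\le5J$, so $\ln(20J^2B_1^2m^2)\lesssim\kappa$. No training example is affected by the redefinition, so (3) gives $\mathsf D_Ng^2\le\hat\ell_N$. Together with $\mathsf D\wp_k\le\mathsf Dg^2$, this proves (4).

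**Part I.** Repeat the argument with $\mathbf H=\mathbf 0$ and $\tau_3=1$, omitting $m$.

**Part III.** Let $n_1(\mathbf x)$ and $n_2(\mathbf x)$ be the norms of the vectors entering the first two normalizations of the floored model, divided by $\tau_1$ and $\tau_2$ respectively. With $\zeta(r)=\min\{1,(2-r)_+\}$, define

$$g'=\max\{g,\zeta(n_1),\zeta(n_2)\}.$$

On its good event, the procedure of Appendix C estimates $n_1$ to within $B_1\varepsilon\le5J\varepsilon$. It estimates $n_2$ to within $24B\varepsilon\le48J\varepsilon$. Both errors are below $2^{-i}$. Include these two quantities in the median step and union bound of Appendix D. The arguments for Parts I and II then apply to $g'$.

Now take a model that satisfies the hypothesis of Part III. Its exact and floored versions have the same label vectors. Wherever $g'<1$, both $n_1$ and $n_2$ exceed 1, so the two versions also embed $\mathbf x$ identically. Hence the exact model's prec@k loss is at most $g'^2$ everywhere. On the training points the two versions agree and $g'=g$. This gives (4).

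The four cases (Siamese or full, floored or exact) each fail with probability at most $\delta/4$. ∎

## G. Proof of Theorem 7

**Codes.** A word in $[A]^s$ agrees in more than $s/2$ places with at most $2^sA^{s/2}$ words. For $A\ge16$, greedy selection therefore gives at least $A^{s/2}2^{-s}\ge A^{s/4}$ words that pairwise agree in at most $s/2$ places. Encode each letter by a basis vector and divide by $\sqrt s$. This yields nonnegative $s$-sparse unit vectors in $\mathbb R^{sA}$ with pairwise inner products at most $1/2$.

Choose such vectors $\mathbf c_\beta$ for $\beta\in\{0,1\}^q$. Using alphabet size 16 and length $\lceil\log_2T\rceil$, also choose *addresses* $\mathbf u_1,\dots,\mathbf u_T\in\mathbb R^r$, where $r=16\lceil\log_2T\rceil$. The assumption on $B$ ensures $2(r+1)\le B^2/4$. Put $\alpha=8\gamma\le1/4$, so that $T\alpha^2\le B^2/4$.

**Models for Part I.** The vocabulary has $r$ address tokens, one further token, and $T$ blocks of $sA$ tokens. Labels are pairs $(t,\beta)\in[T]\times\{0,1\}^q$. Define

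$$\mathbf x_t=\tfrac1{\sqrt2}(\mathbf u_t,1,\mathbf 0),\qquad\mathbf z_{t,\beta}=\tfrac1{\sqrt2}\big(\mathbf u_t,0,\mathbf c_\beta\text{ placed in block }t\big).$$

For $\boldsymbol\beta=(\beta_1,\dots,\beta_T)\in\{0,1\}^{Tq}$, take $D=r+1$, $\mathbf R=\mathbf 0$ and

$$\mathbf E=\sqrt2\begin{pmatrix}\mathbf I_r&\mathbf 0&\mathbf 0&\cdots&\mathbf 0\\\mathbf 0&1&\alpha\mathbf c_{\beta_1}^\top&\cdots&\alpha\mathbf c_{\beta_T}^\top\end{pmatrix}.$$

Then $P_\star^2=2(r+1+T\alpha^2)\le B^2$. The point $\mathbf x_t$ embeds as $(\mathbf u_t,1)/\sqrt2$. The label $(t,\beta)$ embeds as $(\mathbf u_t,\lambda)/\sqrt{1+\lambda^2}$, where $\lambda=\alpha$ if $\beta=\beta_t$ and $0\le\lambda\le\alpha/2$ otherwise.

**Models for Part II.** Delete the $T$ blocks from the texts and from $\mathbf E$. Let $\boldsymbol\eta_{t,\beta}=(\mathbf 0,\alpha)$ if $\beta=\beta_t$, and $\boldsymbol\eta_{t,\beta}=\mathbf 0$ otherwise. Then $Q_\star\le B/2+B/2$. The label vectors have the same form as before, now with $\lambda\in\{0,\alpha\}$.

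**Margins.** At $\mathbf x_t$, the label $(t,\beta)$ has score $\Phi(\lambda)=(1+\lambda)/\sqrt{2(1+\lambda^2)}$. On $[0,1/4]$,

$$\Phi'(\lambda)=\frac{1-\lambda}{\sqrt2\,(1+\lambda^2)^{3/2}}\ge0.48.$$

A label $(t',\beta)$ with $t'\ne t$ has score at most $3/(4\sqrt2)<\Phi(0)-0.17$. So $(t,\beta_t)$ beats every other label by at least $0.24\alpha>\gamma$.

**Distributions.** The rest is the method of Assouad (1983). Put $n=Tq$ and $\epsilon=\frac12\sqrt{n/(\nu N)}\le\frac12$. The distribution $\mathcal D_{\boldsymbol\beta}$ generates an example as follows.

- With probability $1-\nu$, output $\mathbf x_1$ with positive set $\{1\}\times\{0,1\}^q$.
- Otherwise draw $(t,i)$ uniformly from $[T]\times[q]$. Draw a bit $\sigma$ that equals the $i$-th bit of $\beta_t$ with probability $(1+\epsilon)/2$. Output $\mathbf x_t$, with positive set $\{(t,\beta):\text{the }i\text{-th bit of }\beta\text{ is }\sigma\}$.

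The model indexed by $\boldsymbol\beta$ has surrogate risk $\ell^*=\nu(1-\epsilon)/2$.

An algorithm's top label at $\mathbf x_t$ may be assumed to have the form $(t,\hat\beta_t)$, since every other label is always negative there. Its risk is then $\ell^*$ plus $\nu\epsilon/n$ times the Hamming distance between $\hat{\boldsymbol\beta}$ and $\boldsymbol\beta$.

If two indices $\boldsymbol\beta$ differ in one bit, the KL divergence between the laws of their $N$-samples is at most

$$\frac{N\nu}n\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{3N\nu\epsilon^2}n=\frac34.$$

By Pinsker's inequality, their total variation distance is below $0.62$. For uniformly random $\boldsymbol\beta$, each bit is therefore guessed wrongly with probability at least $0.19$. So for some $\boldsymbol\beta$ the expected excess risk is at least $0.19\,\nu\epsilon\ge\frac1{11}\sqrt{\nu n/N}$. ∎

**Remark.** Every vector normalized in this construction has norm at least 1, so the lower bound also holds under exact normalization. It extends to GeLU by multiplying $\mathbf E$ and $\tau_1$ by a large factor $c$. This leaves $P_\star$ and $Q_\star$ unchanged, $\mathrm{GeLU}(cu)/c$ converges to $\mathrm{ReLU}(u)$ uniformly, and the margins above are strict.
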